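\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\begin{document}

\title{On the Approximability of Privacy Mechanism Design Under $\alpha$-Lift Leakage with $\chi^2$-Utility:\\ A Transition at Order Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider maximizing the $\chi^2$-information between useful data $Y$ and disclosed data $U$ when every disclosed symbol has $\alpha$-lift at most $e^\epsilon$ with respect to private data $X$. Known efficient designs are heuristic or require a budget that is small relative to the source. We treat every leakage matrix and every fixed $\epsilon>0$, and show that the complexity changes abruptly at $\alpha=2$. For $1<\alpha<2$, there is a polynomial-time approximation scheme that meets the privacy constraint exactly. For $\alpha\geq2$, it is NP-hard to approximate the optimum within any factor below an explicit constant $\kappa(\alpha,\epsilon)>1$, even for invertible leakage matrices, whereas every factor above $\kappa+1$ is achievable. The constant is defined by a Poisson moment and behaves as $(\alpha-1)/(2\epsilon)$ for small $\epsilon$. It is the exact threshold for homogeneous sources, and for all sources when $\alpha=2$ and $\epsilon\leq0.1$; in that case, the threshold fraction of the optimal utility is $1-e^{-2\epsilon}$. At $\epsilon=0$, every constant factor is NP-hard. We also obtain a water-filling formula for the trade-off, tight up to constants independent of the source, and its exact growth rate for i.i.d.\ sources.
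\end{abstract}

\section{Introduction}
In this paper, an agent holds useful data $Y$ and wishes to publish a randomized version $U$ of it. The data $Y$ is correlated with private data $X$, which the agent cannot observe. Utility is the Pearson $\chi^2$-information $\chi^2(Y;U)$, and privacy requires the $\alpha$-lift of each realization of $U$ to be at most $e^\epsilon$.

This problem was posed by Zamani, Zarrabian, Sadeghi, and Skoglund \cite{zzss}. For an invertible leakage matrix, they show that a binary mechanism built from one singular vector is optimal up to $O(\epsilon^{3/2})$, and exactly optimal on a source-dependent range when $\alpha=2$. Their main theorem needs $\epsilon<\min_xP_X(x)$, and a binary output never carries more than one unit of $\chi^2$-information. For other budgets and matrices, they give an exact but nonconvex formulation. We ask how well that problem can be solved efficiently when the budget is fixed and the alphabets are arbitrary.

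\subsection{Related works}
In \cite{ding}, $\alpha$-lift is introduced and used to single out the risky symbols of $Y$. In \cite{zs}, the trade-off between $\alpha$-lift and mutual information is estimated by a heuristic. The case $\alpha=2$ is the strong $\chi^2$ criterion of \cite{zos}, where the design is based on a local approximation. Average $\chi^2$ leakage is considered in \cite{wang}, and perfect privacy is reduced to a linear program over the vertices of a polytope in \cite{rg}. In \cite{btz}, approximation schemes for signaling with a constraint on each posterior are given for a constant number of states.

In \cite{bv}, the privacy funnel is proved NP-hard to compute within an inverse-polynomial additive error. In \cite{cst}, deciding whether $I(Y;U)=H(Y|X)$ is attainable under perfect privacy is proved NP-complete by a reduction from $3$-colorability. In \cite{sparse}, a local design problem becomes hard through an additional sparsity constraint. These results do not exclude an approximation scheme. We are not aware of an earlier constant-factor algorithm or constant-factor hardness result for the problem of \cite{zzss}.

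Several of our tools come from other areas. Hiding $Y$ in a random codebook is the idea of soft covering, whose R\'enyi version is studied in \cite{yt,yu}. Poisson laws are known to be extremal in Rosenthal-type moment inequalities \cite{is,sch,pin}, and Poisson moments appear as approximation ratios in \cite{ms}. Treating large coordinates by enumeration and small ones separately is familiar from knapsack problems. Our reduction is in the spirit of the partition systems of \cite{feige,bff}. It also uses the color symmetry exploited in \cite{fhks}, and a sampling step related to fortification \cite{mosh}.

\subsection{Contributions}
Let $\Pi_t$ be a Poisson random variable with mean $t$. For $\alpha\geq2$ and $\epsilon>0$, define
\begin{align}
\psi(z)\triangleq\E\bigl[(z\Pi_{1/z})^\alpha\bigr],\quad\psi(0)\triangleq1,\qquad
\kappa=\kappa(\alpha,\epsilon)\triangleq\frac{e^{\alpha\epsilon/(\alpha-1)}}{\psi^{-1}(e^{\alpha\epsilon})}.\label{kappa}
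\end{align}
Let $\Gamma^\star$ be the infimum of the approximation factors achievable in polynomial time for fixed $\alpha$ and $\epsilon$. Assuming $\mathrm P\neq\mathrm{NP}$, Theorems~\ref{thm:ptas}--\ref{thm:hard} give
\begin{align*}
\Gamma^\star&=1&&\text{for }1<\alpha<2,\ \epsilon>0,\\
\Gamma^\star&=\kappa=(1-e^{-2\epsilon})^{-1}&&\text{for }\alpha=2,\ 0<\epsilon\leq0.1,\\
\kappa\leq\Gamma^\star&\leq\kappa+1&&\text{for }\alpha\geq2,\ \epsilon>0,\\
\Gamma^\star&=\infty&&\text{for }\alpha>1,\ \epsilon=0.
\end{align*}
For homogeneous sources, in which the symbols of $Y$ are equally likely and have equal $\alpha$-lift, the threshold equals $\kappa$ for all $\alpha\geq2$ and $\epsilon>0$. Thus $\alpha=2$, the order at which the local analysis of \cite{zzss} is exact, is the first order at which the global problem has no approximation scheme. In Corollary~\ref{cor:water}, we also show that the probabilities and $\alpha$-lifts of the individual symbols determine one plus the optimal utility up to a constant factor.

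The transition has a simple explanation. If a symbol is given posterior weight $w$, its utility per unit of leakage scales as $w^{2-\alpha}$. Below order two, a few large weights are preferable, and these can be enumerated. From order two on, many small weights are competitive, and arranging them so that their leakages do not overlap is a packing problem. The constant $\kappa$ is the ratio between a perfect packing and a random one.

\section{System Model and Problem Formulation}
Let $X$ and $Y$ have finite alphabets and marginals of full support. Write $p\triangleq P_Y$ and $n\triangleq|\mathcal Y|\geq2$. The leakage matrix $P_{X|Y}$ is arbitrary. Norms and inner products of functions on $\mathcal X$ are taken with respect to $P_X$, and vector inequalities are coordinatewise. For $m\in\mathbb R_+^{\mathcal Y}$, put $|m|\triangleq\sum_ym_y$ and
\begin{align*}
\ell_y(x)\triangleq\frac{P_{X|Y}(x|y)}{P_X(x)},\qquad
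Lm\triangleq\sum_ym_y\ell_y,\qquad
\lambda_y\triangleq\|\ell_y\|_\alpha .
\end{align*}
Then $Lp=1$, $\|Lm\|_1=|m|$, and $\lambda_y\geq1$. We abbreviate $\beta\triangleq\alpha-1$ and $B\triangleq e^{\alpha\epsilon}$. A source is \emph{homogeneous} if $p$ is uniform and $\lambda_y$ does not depend on $y$.

Under the Markov chain $X-Y-U$, an output with posterior $q=P_{Y|U=u}$ has $\alpha$-lift $\|Lq\|_\alpha$. Let $\mathcal Q$ be the convex set of probability vectors $q$ with $\|Lq\|_\alpha\leq e^\epsilon$. As in \cite[Proposition~1]{zzss}, we identify a \emph{mechanism} with a finitely valued random posterior $q\in\mathcal Q$ satisfying $\E q=p$. The design problem is
\begin{align}
V\triangleq\max\Bigl\{\chi^2(Y;U)=\sum_y\frac{\E q_y^2}{p_y}-1:\ q\in\mathcal Q,\ \E q=p\Bigr\}.\label{problem}
\end{align}
We fix rational $\alpha$ and $\epsilon$, and the input is a rational matrix $P_{XY}$. A \emph{factor-$\Gamma$ approximation} is a deterministic polynomial-time algorithm that returns a number $\hat V\in[V/\Gamma,V]$. Our algorithms also return a description of a mechanism with utility at least $\hat V$. We assume $\epsilon>0$ unless stated otherwise.

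\begin{remark}
\normalfont
The constraint is the same as $D_\alpha(P_{X|U=u}\|P_X)\leq\alpha\epsilon/(\alpha-1)$ for all $u$, so all results also hold for point-wise R\'enyi privacy. For $\alpha=2$, it reads $\chi^2(P_{X|U=u}\|P_X)\leq B-1$.
\end{remark}

\begin{proposition}\label{prop:basic}
Every $m\geq0$ satisfies
\begin{align}
\sum_y(\lambda_ym_y)^\alpha\leq\|Lm\|_\alpha^\alpha.\label{super}
\end{align}
Let $q$ be a mechanism, and let $r$ be a random vector with $0\leq r\leq q$ and $\lambda_yr_y\leq\tau$ for all $y$. Then $t_y\triangleq\E r_y^2/p_y$ satisfies $\lambda_yt_y\leq\tau$ and
\begin{align}
\sum_yp_y\lambda_y^2t_y\leq\tau^{2-\alpha}B\quad(\alpha\leq2),\qquad
\sum_yp_y\lambda_y^\alpha t_y^\beta\leq B\quad(\alpha\geq2).\label{residual}
\end{align}
In particular, this applies to $r=q$ with $\tau=e^\epsilon$.
\end{proposition}
\begin{proof}
Inequality \eqref{super} is the superadditivity of $x^\alpha$, averaged over $X$. Next, $\E r_y^2\leq(\tau/\lambda_y)\E q_y$. For $\alpha\leq2$, use $(\lambda_yr_y)^2\leq\tau^{2-\alpha}(\lambda_yq_y)^\alpha$ and \eqref{super}. For $\alpha\geq2$, Jensen's inequality with the weight $q_y/p_y$ gives $t_y^\beta\leq(\E q_y^2/p_y)^\beta\leq\E q_y^\alpha/p_y$, and \eqref{super} applies again.
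\end{proof}

When one symbol has probability close to one, $V$ can be arbitrarily small, and the term $-1$ in \eqref{problem} needs care. Fix $\delta\in(0,1/2)$. If some $y_0$ has $p_{y_0}\geq1-\delta$, let $\mathcal Y'=\mathcal Y\setminus\{y_0\}$; otherwise, let $\mathcal Y'=\mathcal Y$. Define
\begin{align*}
p'\triangleq\sum_{y\in\mathcal Y'}p_y,\qquad J(q)\triangleq\sum_{y\in\mathcal Y'}\frac{\E q_y^2}{p_y},
\end{align*}
and let $J^\star\geq p'$ be the maximum of $J$ over mechanisms, which is attained by compactness.

\begin{proposition}\label{prop:norm}
Every mechanism satisfies $(1-\delta)\chi^2(Y;U)\leq J(q)-p'\leq\chi^2(Y;U)$. Moreover, $J^\star\leq CV$, where $C$ depends only on $\epsilon$ and $\delta$.
\end{proposition}
\begin{proof}
We have $J(q)-p'=\sum_{y\in\mathcal Y'}\Var(q_y)/p_y$. If $y_0$ is removed, Cauchy--Schwarz gives $\Var(q_{y_0})\leq p'(J(q)-p')$, so $\chi^2(Y;U)\leq(J(q)-p')/p_{y_0}$. This proves the first claim.

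Placing the symbols one at a time in the lighter of two groups gives a set $A$ with $|2p(A)-1|\leq p_{\max}\triangleq\max_yp_y$. Let $\theta=\min\{1,e^\epsilon-1\}$. The two posteriors $p_y(1\pm\theta(\ind_A(y)-p(A)))$ are at most $e^\epsilon p_y$ and hence lie in $\mathcal Q$. Using them with equal probabilities gives $V\geq\theta^2(1-p_{\max})/4\geq\theta^2\delta p'/4$. Finally, $J^\star\leq V+p'$.
\end{proof}

In the constructions, $\gamma\in(0,1/4)$ is a constant with $1+\gamma\leq(1-2\gamma)^\alpha B$, and
\begin{align*}
\tau_0\triangleq\gamma^4/8 .
\end{align*}
The symbol $o(1)$ denotes a quantity that vanishes as $\gamma\to0$, uniformly in $P_{XY}$. Suppose that we can compute a mechanism and a lower bound $\hat J$ on its value of $J$ such that
\begin{align}
\hat J-p'\geq(J^\star-p')/\Gamma-o(1)J^\star.\label{target}
\end{align}
By Proposition~\ref{prop:norm}, $\hat V=\hat J-p'$ then achieves any factor above $\Gamma$, if first $\delta$ and then $\gamma$ are chosen small.

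\begin{remark}
\normalfont
We describe the algorithms in exact arithmetic. Each convex program below is bounded, has polynomial size, and has a strictly feasible point in which all posteriors equal $p$ and all auxiliary variables are small. The ellipsoid method \cite{gls} therefore finds an exactly feasible rational point with error $2^{-N}$ in time polynomial in $N$ and the input length. Since $V\geq\theta^2(1-p_{\max})/4$ in the preceding proof, polynomially many bits suffice throughout.
\end{remark}

\section{Main Results}
We first prove the moment inequalities behind \eqref{kappa}. Write $\Pi(\mu,w)\triangleq w\Pi_{\mu/w}$ for $w>0$ and $\Pi(\mu,0)\triangleq\mu$. This variable has mean $\mu$ and variance $\mu w$, and it satisfies the size-bias identity
\begin{align}
\E[\Pi(\mu,w)f(\Pi(\mu,w))]=\mu\,\E f(\Pi(\mu,w)+w).\label{mecke}
\end{align}
For a finitely supported distribution $\nu$ on $[0,\infty)$, let $S_\nu\triangleq\sum_z\Pi(\nu(z),z)$, with independent summands. Then $\E S_\nu=1$ and $\Var S_\nu=\E Z$, where $Z\sim\nu$. Comparisons such as \eqref{compare} are classical in the study of Rosenthal's inequality \cite{is,sch,pin}; we include a short proof.

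\begin{lemma}[Poisson moments]\label{lem:moments}
If $1<\alpha<2$, then $\E S_\nu^\alpha\leq1+\E Z^\beta$. If $\alpha\geq2$, then
\begin{align}
\psi(\E Z)\leq\E S_\nu^\alpha\leq\psi\bigl((\E Z^\beta)^{1/\beta}\bigr),\label{compare}
\end{align}
and $v\mapsto\psi(v^{1/\beta})$ is continuous, strictly increasing, and concave on $[0,\infty)$. Moreover, $\kappa>1$, and $\kappa\sim(\alpha-1)/(2\epsilon)$ as $\epsilon\downarrow0$.
\end{lemma}
\begin{proof}
Take $Z$ independent of all Poisson variables. By \eqref{mecke}, $\E S_\nu^\alpha=\E(S_\nu+Z)^\beta$. For $\beta<1$, subadditivity and concavity of $x^\beta$ give the first claim.

Now let $\beta\geq1$. For $c\geq0$, put $\nu_t=(1-t)\nu+t\delta_c$. Since $\frac{d}{dt}\E f(\Pi_t)=\E[f(\Pi_t+1)-f(\Pi_t)]$,
\begin{align*}
\frac{d}{dt}\E S_{\nu_t}^\alpha=\E\bigl[G(S_{\nu_t},c)-G(S_{\nu_t},Z)\bigr],\qquad
G(x,z)\triangleq\alpha\int_0^1(x+uz)^\beta\,du .
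\end{align*}
The function $G$ is convex in $z$. It is concave in $v=z^\beta$, because the derivative of $(x+uv^{1/\beta})^\beta$ in $v$ is $u(xv^{-1/\beta}+u)^{\beta-1}$. By Jensen's inequality, the displayed derivative is nonpositive for $c=\E Z$ and nonnegative for $c^\beta=\E Z^\beta$. As $\E S_{\nu_1}^\alpha=\psi(c)$, this proves \eqref{compare}.

Let $h(t)=\E(1+\Pi_t)^\beta$. By \eqref{mecke}, $\psi(v^{1/\beta})=vh(t)$ with $t=v^{-1/\beta}$, and its derivative in $v$ is $h(t)-th'(t)/\beta$. This is positive, since
\begin{align*}
th'(t)=\E\bigl[\Pi_t\bigl((1+\Pi_t)^\beta-\Pi_t^\beta\bigr)\bigr]\leq\beta\,\E\bigl[\Pi_t(1+\Pi_t)^{\beta-1}\bigr]<\beta h(t).
\end{align*}
Concavity is equivalent to $th''\leq(\beta-1)h'$. With $d(k)=\beta\int_{k+1}^{k+2}a^{\beta-1}da$, we have $h'=\E d(\Pi_t)$ and $th''=\E[\Pi_t(d(\Pi_t)-d(\Pi_t-1))]$. For $k\geq1$ and $a\geq k+1$,
\begin{align*}
1-(1-1/a)^{\beta-1}\leq(\beta-1)\log\frac{a}{a-1}\leq\frac{\beta-1}{k}.
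\end{align*}
Hence $k(d(k)-d(k-1))\leq(\beta-1)d(k)$, as required.

Since $h>1$, we have $\psi(z)>z^\beta$, so $\kappa>1$. Finally, $z\Pi_{1/z}-1$ has mean zero, variance $z$, and absolute moments $o(z)$ of every order above two. Thus $\psi(z)=1+\alpha\beta z/2+o(z)$ as $z\downarrow0$, which gives continuity at zero and the asymptotics of $\kappa$.
\end{proof}

\subsection{Two exactly feasible mechanisms}
The first mechanism hides $Y$ among weighted Poisson decoys. It turns a bound on the expected leakage into a guarantee for every output.

\begin{lemma}[Decoy mechanism]\label{lem:decoy}
Let $\bar q$ be a probability vector, $0\leq\mu\leq\bar q$, and $0\leq\lambda_yw_y\leq\tau_0$. Let $m$ have independent coordinates $m_y=\bar q_y-\mu_y+\Pi(\mu_y,w_y)$, and suppose that
\begin{align}
\E\|Lm\|_\alpha^\alpha\leq(1-2\gamma)^\alpha B.\label{slack}
\end{align}
Then there is a finitely valued random posterior $q\in\mathcal Q$ with $\E q=\bar q$ and
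\begin{align}
\E q_y^2\geq(1-\gamma)^2(\bar q_y^2+\mu_yw_y),\qquad\forall y.\label{gain}
\end{align}
If $\bar q=p$ and $D\triangleq\sum_y\mu_yw_y^\beta\lambda_y^\alpha$, the left side of \eqref{slack} is at most $1+D$ for $\alpha<2$, and at most $\psi(D^{1/\beta})$ for $\alpha\geq2$.
\end{lemma}
\begin{proof}
The proof has three steps.

\emph{1) Concentration.}
Let $R=\|Lm\|_\alpha$, so that $\E R\leq(1-2\gamma)e^\epsilon$. For $w_y>0$, let $N_y$ be the Poisson count in $m_y$, and let $\Delta_y$ be the decrease in $R$ when $N_y\geq1$ is lowered by one. The Poisson Poincar\'e inequality \cite[Chapter~18]{lp} states that $\Var f(N)\leq\sum_y\E N_y\cdot\E(f(N+e_y)-f(N))^2$, where $e_y$ is a unit vector. With \eqref{mecke}, it gives $\Var R\leq\E\sum_yN_y\Delta_y^2$.

We have $0\leq\Delta_y\leq w_y\lambda_y\leq\tau_0$. For $g=(Lm/R)^\beta$, H\"older's inequality also gives $\Delta_y\leq w_y\langle\ell_y,g\rangle$, so $\sum_yN_y\Delta_y\leq\langle Lm,g\rangle=R$. Therefore $\Var R\leq\tau_0e^\epsilon$. In addition, $\E|m|=1$ and $\Var|m|=\sum_y\mu_yw_y\leq\tau_0$. By Chebyshev's inequality, outside an event of probability $8\tau_0/\gamma^2=\gamma^2$,
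\begin{align*}
R\leq(1-\tfrac32\gamma)e^\epsilon\quad\text{and}\quad\bigl||m|-1\bigr|\leq\gamma/2 .
\end{align*}
Define $\mathcal G=\{m:\|Lm\|_\alpha\leq(1-\gamma)e^\epsilon,\ ||m|-1|\leq\gamma\}$. Since $2\tau_0\leq\gamma/2$, we get $\Pr(m+jw_ye_y\notin\mathcal G)\leq\gamma^2$ for all $y$ and $j\in\{0,1,2\}$.

For $i\in\{1,2\}$, applying \eqref{mecke} repeatedly expresses $\E[m_y^if(m)]$ as a combination of the numbers $\E f(m+jw_ye_y)$, $0\leq j\leq i$. The coefficients are nonnegative, do not depend on $f$, and sum to $\E m_y^i$. Hence
\begin{align}
\E[m_y^i\ind\{m\notin\mathcal G\}]\leq\gamma^2\,\E m_y^i,\qquad i=1,2.\label{tail}
\end{align}

\emph{2) The channel.}
Let $Y\sim\bar q$. Given $Y=y$, draw $m$ and add $w_ye_y$ to it with probability $\mu_y/\bar q_y$. If the result lies in $\mathcal G$, release it with probability $1-\gamma$. In all other cases, release an erasure symbol. Only finitely many outputs are possible.

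By \eqref{mecke}, the pair $(y,m)$ with $m\in\mathcal G$ has probability $(1-\gamma)m_y\Pr(m)$. Its posterior is $m/|m|\in\mathcal Q$. The erasure has mass vector $r=\bar q-(1-\gamma)\E[m\ind\{m\in\mathcal G\}]$, and \eqref{tail} gives $\gamma\bar q\leq r\leq(\gamma+\gamma^2)\bar q$. Thus $r/|r|\leq(1+\gamma)\bar q$. Since $\|L\bar q\|_\alpha\leq\E R$, this posterior also lies in $\mathcal Q$. Finally,
\begin{align*}
\E q_y^2\geq(1-\gamma)\E\Bigl[\frac{m_y^2}{|m|}\ind\{m\in\mathcal G\}\Bigr]\geq\frac{(1-\gamma)(1-\gamma^2)}{1+\gamma}\E m_y^2,
\end{align*}
which is \eqref{gain}.

\emph{3) Expected leakage.}
If $\bar q=p$, then $Lm(x)$ is distributed as $S_{\nu_x}$, where
\begin{align*}
\nu_x=\sum_y\ell_y(x)\bigl[(p_y-\mu_y)\delta_0+\mu_y\delta_{w_y\ell_y(x)}\bigr].
\end{align*}
The $\beta$th moment of $\nu_x$ has average $D$ under $P_X$. Apply Lemma~\ref{lem:moments} and average over $x$, using concavity when $\alpha\geq2$.
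\end{proof}

The second mechanism releases a short weighted list. For $\tau>0$, let $\mathcal Z_\tau$ consist of the vectors $z$ for which the numbers $\lambda_yz_y/\tau$ are nonnegative integers with sum at most $B\tau^{-\alpha}$. Then $|\mathcal Z_\tau|\leq(n+1)^{B\tau^{-\alpha}}$, which is polynomial in $n$. If $0\leq a\leq q\in\mathcal Q$, rounding each $a_y$ down to a multiple of $\tau/\lambda_y$ gives an element $[a]_\tau$ of $\mathcal Z_\tau$. This follows from \eqref{super} and from $k\leq k^\alpha$ for integers $k\geq0$. For a family $\mathbf m=(m_z)_{z\in\mathcal Z_\tau}$ of nonnegative vectors, define the linear function
\begin{align*}
F(\mathbf m)\triangleq\sum_z\sum_{y\in\mathcal Y'}\frac{2z_ym_{z,y}-z_y^2|m_z|}{p_y}
\end{align*}
and the convex program
\begin{align}
P_\tau\triangleq\max\Bigl\{F(\mathbf m):\ \sum_zm_z=p,\ \|Lm_z\|_\alpha\leq e^\epsilon|m_z|\ \ \forall z\Bigr\}.\label{list}
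\end{align}

\begin{lemma}[List mechanism]\label{lem:list}
For an optimizer of \eqref{list}, the channel $P_{U|Y}(z|y)=m_{z,y}/p_y$ is a mechanism with $J\geq P_\tau$. Moreover,
\begin{align}
J^\star\leq P_\tau+\sum_{y\in\mathcal Y'}t_y\label{split}
\end{align}
for some $t\geq0$ that satisfies $\lambda_yt_y\leq\tau$ and \eqref{residual}.
\end{lemma}
\begin{proof}
Output $z$ has probability $|m_z|$ and posterior $m_z/|m_z|\in\mathcal Q$. The first claim follows from the identity $q_y^2=2z_yq_y-z_y^2+(q_y-z_y)^2$. Next, let $q$ attain $J^\star$, and set $m_z=\E[q\ind\{[q]_\tau=z\}]$. This family is feasible because $\mathcal Q$ is convex. With $r=q-[q]_\tau$, the same identity gives $J^\star=F(\mathbf m)+\sum_{y\in\mathcal Y'}\E r_y^2/p_y$. Apply Proposition~\ref{prop:basic} to $r$.
\end{proof}

\subsection{Orders below two}
\begin{theorem}[Approximation scheme]\label{thm:ptas}
Let $1<\alpha<2$ and $\epsilon>0$. For every $\Gamma>1$, problem \eqref{problem} has a factor-$\Gamma$ approximation, given by the list mechanism.
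\end{theorem}
\begin{proof}
Take $\tau=\tau_0(\gamma^2/B)^{1/(2-\alpha)}\leq\gamma\tau_0$, and let $t$ be as in Lemma~\ref{lem:list}. We show that a decoy mechanism earns about $1/\gamma$ times the residual in \eqref{split}, so the residual must be small. Set
\begin{align*}
\bar q=p,\qquad w_y=\frac{\tau_0}{\lambda_y},\qquad\mu_y=\frac{p_yt_y}{\gamma w_y}\leq\frac{p_y\tau}{\gamma\tau_0}\leq p_y.
\end{align*}
By \eqref{residual},
\begin{align*}
D=\frac{\tau_0^{\alpha-2}}{\gamma}\sum_yp_y\lambda_y^2t_y\leq\frac B\gamma\Bigl(\frac{\tau}{\tau_0}\Bigr)^{2-\alpha}=\gamma .
\end{align*}
Hence \eqref{slack} holds, and \eqref{gain} gives $J^\star\geq(1-\gamma)^2\gamma^{-1}\sum_{y\in\mathcal Y'}t_y$. By \eqref{split}, $P_\tau\geq(1-2\gamma)J^\star$. Thus $\hat J=P_\tau$ satisfies \eqref{target} with factor one.
\end{proof}

\subsection{Orders at least two}
\begin{theorem}[Achievable factors]\label{thm:ach}
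Let $\alpha\geq2$ and $\epsilon>0$. Problem \eqref{problem} has a factor-$\Gamma$ approximation for every $\Gamma>\kappa+1$. For homogeneous sources, it has one for every $\Gamma>\kappa$.
\end{theorem}
\begin{proof}
Let $\kappa_\gamma=B^{1/\beta}/\psi^{-1}((1-2\gamma)^\alpha B)$, so that $1<\kappa_\gamma=\kappa+o(1)$. Solve the convex program
\begin{align}
T\triangleq\max\Bigl\{\sum_{y\in\mathcal Y'}t_y:\ 0\leq\lambda_yt_y\leq\tau_0,\ \sum_yp_y\lambda_y^\alpha t_y^\beta\leq B\Bigr\}.\label{T}
\end{align}
Apply Lemma~\ref{lem:decoy} with $\bar q=\mu=p$ and $w=t/\kappa_\gamma$, where $t$ is an optimizer. Since $D\leq B/\kappa_\gamma^\beta$, condition \eqref{slack} holds. The resulting mechanism has $J\geq J_1\triangleq(1-\gamma)^2(p'+T/\kappa_\gamma)$. As $J_1\leq J^\star$, we obtain
\begin{align}
p'+T/\kappa_\gamma\leq2J^\star,\qquad J_1-p'\geq T/\kappa_\gamma-4\gamma J^\star.\label{J1}
\end{align}
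On the other hand, Lemma~\ref{lem:list} gives
\begin{align*}
J^\star-p'\leq(P_{\tau_0}-p')+T\leq(1+\kappa_\gamma)\max\{P_{\tau_0}-p',\,T/\kappa_\gamma\}.
\end{align*}
Thus $\hat J=\max\{P_{\tau_0},J_1\}$ satisfies \eqref{target} with factor $\kappa+1$.

Now let the source be homogeneous, so that $\mathcal Y'=\mathcal Y$ and $\lambda_y=\lambda$. Put $t^\star=(B/\lambda^\alpha)^{1/\beta}$. Proposition~\ref{prop:basic} with $r=q$ and Jensen's inequality give $J^\star\leq nt^\star$. If $\lambda t^\star\leq\tau_0$, then $T\geq J^\star$, and $J_1$ satisfies \eqref{target} with factor $\kappa$. Otherwise, $t_y=\tau_0/\lambda$ is feasible in \eqref{T}, so $n\tau_0/\lambda\leq2\kappa_\gamma J^\star$ by \eqref{J1}. In that case, \eqref{split} gives $P_{\gamma\tau_0}\geq J^\star-n\gamma\tau_0/\lambda\geq(1-o(1))J^\star$.
\end{proof}

For $\alpha=2$, we have $\psi(z)=1+z$ and $\kappa=B/(B-1)$. We now remove the additive one in Theorem~\ref{thm:ach} by running the two mechanisms in sequence. The next lemma frees the budget spent on small coordinates while retaining the large ones.

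\begin{lemma}[Pooling]\label{lem:pool}
Let $\alpha=2$ and $\epsilon\leq0.1$. Let $q=a+c$ be a mechanism, where $a,c\geq0$ are random vectors. There is a random probability vector $q'\geq a$ with $\E q'=p$ such that
\begin{align*}
\|Lq'\|_2^2\leq B+1\ \text{ always},\qquad\E\|Lq'\|_2^2+\E\|Lc\|_2^2\leq B+1 .
\end{align*}
\end{lemma}
\begin{proof}
If $\E\|Lc\|_2^2\leq1$, take $q'=q$. Otherwise, let $\sigma=|c|$, $g=\E\sigma$, and $q'=a+\sigma\E c/g$. The function $R=L(\E c)/g$ has mean one and is at most $1/g$. Hence $\xi\triangleq\langle La,R\rangle$ satisfies $0\leq g\xi\leq1-\sigma$ and $\E\xi=1-g\|R\|_2^2$. Since $\|La\|_2^2+\|Lc\|_2^2\leq B$,
\begin{align}
\|Lq'\|_2^2+\|Lc\|_2^2\leq B+2\sigma\xi+\sigma^2\|R\|_2^2.\label{pool}
\end{align}

\emph{1) The average bound.}
Let $s=\E\sigma^2/g\in(0,1]$. The last two terms in \eqref{pool} have total expectation $s+\E[(2\sigma-s)\xi]$. We claim that
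\begin{align*}
(2\sigma-s)g\xi\leq\sigma\bigl(s+(1/s-2)\sigma\bigr).
\end{align*}
It suffices to check the two extreme values of $g\xi$. At $g\xi=0$, the bracket is affine in $\sigma$, with values $s$ at $\sigma=0$ and $(1-s)^2/s$ at $\sigma=1$. At $g\xi=1-\sigma$, the right side exceeds the left by $(\sigma-s)^2/s$. The right side has expectation $g(1-s)$, which proves the average bound.

\emph{2) The point-wise bound.}
Let $u=\E\langle Lc,Lq\rangle\in(1,B]$. Let $\phi$ be the expectation of $Lc/Lq$ over both the mechanism and $P_X$, with $0/0=0$. Cauchy--Schwarz gives $g^2\leq u\phi$ and $(1-g)^2\leq(B-u)(1-\phi)$. Suppose that $g<5/8$. Then $u<B$ and
\begin{align*}
\frac{g^2}{u}+\frac{(1-g)^2}{B-u}\leq1 .
\end{align*}
The left side increases in $u$ for $u\geq Bg$, and $Bg<1$. The inequality therefore also holds at $u=1$, where it reads $g\geq2/B-1$. Since $2e^{-0.2}-1>5/8$, this is a contradiction.

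Thus $g\geq5/8$. Using $\|R\|_2^2\leq1/g$ and $\|Lc\|_2^2\geq\sigma^2$ in \eqref{pool}, we get
\[
\|Lq'\|_2^2\leq B+\frac{\sigma(2-\sigma)}{g}-\sigma^2\leq B+\frac1{g(1+g)}\leq B+1 .\qedhere
\]
\end{proof}

\begin{theorem}[Order two]\label{thm:two}
Let $\alpha=2$ and $0<\epsilon\leq0.1$. Problem \eqref{problem} has a factor-$\Gamma$ approximation for every $\Gamma>(1-e^{-2\epsilon})^{-1}$.
\end{theorem}
\begin{proof}
Put $\tau=\gamma^2\tau_0$. Let $M$ be the maximum of $F(\mathbf m)+\sum_{y\in\mathcal Y'}t_y$ over nonnegative $(m_z)_{z\in\mathcal Z_\tau}$ and $t$ satisfying
\begin{gather*}
\sum_zm_z=p,\qquad\|Lm_z\|_2\leq\sqrt{B+1}\,|m_z|,\qquad\lambda_yt_y\leq\gamma\tau_0,\\
\sum_z\frac{\|Lm_z\|_2^2}{|m_z|}+\sum_yp_y\lambda_y^2t_y\leq B+1,
\end{gather*}
with $0/0=0$. This is a convex program.

\emph{1) The program nearly bounds the optimum.}
Let $q$ attain $J^\star$. Put $c_y=q_y\ind\{\lambda_yq_y<\gamma\tau_0\}$ and $a=q-c$, and take $q'$ from Lemma~\ref{lem:pool}. Then $m_z=\E[q'\ind\{[a]_\tau=z\}]$ and $t_y=\E c_y^2/p_y$ are feasible, by Jensen's inequality and \eqref{super} applied to $c$. We have $q'\geq[a]_\tau\geq(1-\gamma)a$ and $q_y^2=a_y^2+c_y^2$. It follows that $M\geq(1-\gamma)^2J^\star$.

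\emph{2) From the program to a mechanism.}
Take an optimizer, and now let $q'=m_z/|m_z|$ with probability $|m_z|$. The slack $\Delta=B+1-\|Lq'\|_2^2$ lies in $[0,B]$, and $\E\Delta\geq\sum_yp_y\lambda_y^2t_y$. Define
\begin{align*}
\omega=\frac{\Delta+\gamma}{\E\Delta+\gamma}\leq\frac2\gamma,\qquad
\theta=\sqrt{\frac{(1-2\gamma)^2B-1}{B+\gamma}}\leq\frac12 .
\end{align*}
First release an output whose posterior is $\bar q=(1-\theta)p+\theta q'$. Conditionally on it, apply Lemma~\ref{lem:decoy} with $\mu=(1-\theta)p$ and $w_y=\theta^2\omega t_y/(1-\theta)$. We have $\lambda_yw_y\leq\tau_0$, and the conditional expected leakage is
\begin{align*}
\|L\bar q\|_2^2+\sum_y\mu_yw_y\lambda_y^2
\leq1+\theta^2(B-\Delta)+\theta^2(\Delta+\gamma)=(1-2\gamma)^2B .
\end{align*}
Thus \eqref{slack} holds for every first-stage output. Averaging \eqref{gain}, and using $\E\omega=1$ and $J(q')\geq F(\mathbf m)$, gives
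\begin{align*}
J\geq\hat J\triangleq(1-\gamma)^2\bigl(p'+\theta^2(M-p')\bigr).
\end{align*}
Since $\theta^2=1-1/B-o(1)$, Step~1 yields \eqref{target} with factor $B/(B-1)$.
\end{proof}

\subsection{Hardness of approximation}
A label cover instance consists of a simple biregular bipartite graph on $\mathcal V\cup\mathcal W$, label sets $\Sigma$ for $\mathcal V$ and $\Omega$ for $\mathcal W$, and a map $\pi_{vw}:\Sigma\to\Omega$ for each edge. We require all preimages $\pi_{vw}^{-1}(b)$ to have equal size. Labels $a$ and $b$ satisfy the edge $vw$ if $\pi_{vw}(a)=b$. For $h:\mathcal V\to\mathbb R$, let $\bar h(w)$ be the average of $h$ over the neighbors of $w$. Expectations $\E_v$ and $\E_w$ are uniform.

We use two published results. First, for some $c>0$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a fraction $c$ of the edges monochromatic \cite{fhks}. Second, if a two-prover game with fixed answer sets has value at most $1-c/2$, then the value of its $r$-fold parallel repetition tends to zero as $r\to\infty$, uniformly over such games \cite{raz}.

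\begin{lemma}[Symmetric label cover]\label{lem:lc}
For every $\eta>0$, there is a finite set $\Omega$ with the following property. For every integer $k\geq1$, consider instances with $|\Sigma|,|\mathcal V|\geq k$ and
\begin{align}
\E_w\bigl(\bar h(w)-\E_vh(v)\bigr)^2\leq\tfrac1k\E_vh(v)^2,\qquad\forall h.\label{sampler}
\end{align}
It is NP-hard to distinguish between two cases. In the yes case, there is a random labeling that always satisfies all edges and gives each $v\in\mathcal V$ a uniform label. In the no case, no labeling satisfies more than a fraction $\eta$ of the edges.
\end{lemma}
\begin{proof}
Given a $5$-regular graph, label each edge by one of the six proper colorings of its endpoints, label each vertex by a color, and require consistency at each incidence. A uniform permutation of the colors of a proper coloring makes each edge label uniform. In the no case, the value is at most $1-c/2$. Repeat in parallel until the value is at most $\eta$, with independent permutations in the coordinates. This gives an instance $(\mathcal V_0,\mathcal W_0,\Sigma_0,\Omega)$.

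Now let $\mathcal V=\mathcal V_0^k$, $\Sigma=\Sigma_0^k$, and $\mathcal W=\{1,\ldots,k\}\times\mathcal W_0$. Join $(v_1,\ldots,v_k)$ to $(j,w)$ when $v_jw$ is an edge, and apply $\pi_{v_jw}$ to the $j$th label. Independent labelings in the $k$ coordinates give the yes case. Fixing $j$ and all $v_i$ with $i\neq j$ turns any labeling into one of the previous instance, which gives the no case. Finally, the left side of \eqref{sampler} is at most $\frac1k\sum_j\Var\E[h\mid v_j]$. This is at most $\frac1k\Var h$, because the centered conditional expectations are projections onto orthogonal subspaces.
\end{proof}

\begin{lemma}[Sums of rare variables]\label{lem:rare}
Let $\alpha\geq2$ and $0<\gamma<1$. Let $\xi_b\geq0$ be finitely many independent, finitely valued random variables with $\Pr(\xi_b>\gamma)\leq\gamma$. Put $S=\sum_b\xi_b$, $\mu=\E S>0$, and $s=\sum_b\E\xi_b^2$. Then, for a constant $C_\alpha$,
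\begin{align*}
\mu^\alpha\psi\Bigl(\frac{(s-2\gamma\mu)_+}{\mu^2}\Bigr)\leq(1+C_\alpha\gamma^{1/\alpha})^\alpha\,\E S^\alpha .
\end{align*}
\end{lemma}
\begin{proof}
Write $\xi_b=T_b+H_b$, where $T_b=\min\{\xi_b,\gamma\}$. For $x\geq0$, convexity gives
\begin{align*}
\E(x+\xi_b)^\alpha\geq\E(x+\E T_b+H_b)^\alpha+\alpha\E\bigl[(x+\E T_b+H_b)^\beta(T_b-\E T_b)\bigr].
\end{align*}
The last term is nonnegative, since $H_b$ and $T_b$ are nondecreasing functions of $\xi_b$. Treating one $b$ at a time, $S'=\sum_b(\E T_b+H_b)$ satisfies $\E S'^\alpha\leq\E S^\alpha$.

Let $\rho_b=\Pr(H_b>0)\leq\gamma$. Form $\tilde S$ from $S'$ by replacing each $H_b$ with a sum of $\Pi_{\rho_b}$ independent copies of $H_b$ conditioned on being positive. Then $\tilde S/\mu$ has the form $S_\nu$, with variance $\sum_b\E H_b^2/\mu^2\geq(s-2\gamma\mu)_+/\mu^2$. By \eqref{compare}, $\E\tilde S^\alpha$ is at least the left side of the claim.

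Let $R_b$ be the sum of the copies after the first. Since $\Pr(\Pi_{\rho_b}\geq1)\leq\rho_b$, the variable $\tilde S-\sum_bR_b$ is stochastically dominated by $S'$. Also, $\E(\Pi_\rho-1)_+\leq\rho^2$ and $\E(\Pi_\rho-1)_+^\alpha=O_\alpha(\rho^2)$ for $\rho\leq1$. Hence $\E R_b\leq\gamma\E H_b$ and $\E R_b^\alpha\leq O_\alpha(\gamma)\E H_b^\alpha$. Rosenthal's inequality for independent nonnegative variables \cite{ros} states that
\begin{align*}
\E\Bigl(\sum_bR_b\Bigr)^\alpha\leq O_\alpha(1)\Bigl[\Bigl(\sum_b\E R_b\Bigr)^\alpha+\sum_b\E R_b^\alpha\Bigr].
\end{align*}
The right side is at most $O_\alpha(\gamma)\E S^\alpha$. Minkowski's inequality completes the proof.
\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
Let $\alpha\geq2$, $\epsilon>0$, and $1\leq\Gamma<\kappa$. It is NP-hard to approximate \eqref{problem} within factor $\Gamma$, even for homogeneous sources with a square invertible leakage matrix. For $\epsilon=0$ and any $\alpha>1$, it is NP-hard to approximate \eqref{problem} within any constant factor.
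\end{theorem}
\begin{proof}
Take an instance from Lemma~\ref{lem:lc} with $\eta=\gamma^5$. We choose $\gamma$ small first, which fixes $\Omega$, and then choose $k$ large. Steps 1--4 hold for all $\alpha\geq2$ and $\epsilon\geq0$.

\emph{1) The source.}
Let $X=(w,(v_b)_{b\in\Omega})$, where $w\in\mathcal W$ is uniform and the $v_b$ are independent uniform neighbors of $w$. Then $X$ is uniform on an alphabet of polynomial size. Given $X$, choose $b\in\Omega$ uniformly, choose $a\in\pi_{v_bw}^{-1}(b)$ uniformly, and set $Y=(v_b,a)$.

Let $E_{v,a}$ be the event that $v$ is adjacent to $w$ and $v_{\pi_{vw}(a)}=v$. By biregularity, it has probability $1/|\mathcal V|$. Also, $P_{Y|X}(v,a|x)=\ind_{E_{v,a}}(x)/|\Sigma|$. Thus $Y$ is uniform on $\mathcal V\times\Sigma$ and $\ell_{(v,a)}=|\mathcal V|\ind_{E_{v,a}}$, so the source is homogeneous.

For a probability vector $q$, define
\begin{align*}
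f_v(a)=|\mathcal V|q_{(v,a)},\qquad h(v)=\sum_af_v(a)^2,\qquad\zeta(q)=\E_vh(v).
\end{align*}
Then $\E_v|f_v|=1$ and $\sum_yq_y^2/p_y=|\Sigma|\zeta(q)$. Moreover,
\begin{align}
Lq(X)=\sum_{b\in\Omega}\xi_b,\qquad\xi_b\triangleq\sum_{a:\,\pi_{v_bw}(a)=b}f_{v_b}(a),\label{xis}
\end{align}
and the $\xi_b$ are independent given $w$.

\emph{2) The yes case.}
Draw the random labeling $(a_v,b_w)$, and independently a uniform set $I\subseteq\mathcal V$ of size $\lceil|\mathcal V|B^{-1/\beta}\rceil$. Let $q$ be uniform on $\{(v,a_v):v\in I\}$. Then $\E q=p$. In \eqref{xis}, only $b=b_w$ contributes, so $Lq=(|\mathcal V|/|I|)\ind\{v_{b_w}\in I\}$. Hence $\|Lq\|_\alpha^\alpha=(|\mathcal V|/|I|)^\beta\leq B$ and $\zeta(q)=|\mathcal V|/|I|$. For large $k$, this gives
\begin{align}
V\geq|\Sigma|(B^{1/\beta}-\gamma).\label{yes}
\end{align}

\emph{3) In the no case, the summands are rare.}
Fix any $q\in\mathcal Q$, and let $\rho(w)=\max_b\Pr(\xi_b>\gamma\mid w)$. Give $w$ a label $b_w$ attaining this maximum. Give $v$ a random label with distribution $f_v/|f_v|$, or any label if $f_v=0$. By Markov's inequality, a fraction at least $\E_w\rho(w)-\gamma^2$ of the edges $vw$ satisfy both
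\begin{align*}
\sum_{a:\,\pi_{vw}(a)=b_w}f_v(a)>\gamma\quad\text{and}\quad|f_v|\leq\gamma^{-2}.
\end{align*}
Each such edge is satisfied with probability at least $\gamma^3$. Therefore $\E_w\rho(w)\leq\gamma^2+\eta\gamma^{-3}=2\gamma^2$, and $\rho(w)\leq\gamma$ except for a fraction $2\gamma$ of the vertices $w$.

\emph{4) In the no case, the utility is small.}
Each $(v_b,w)$ is a uniform edge, so H\"older's inequality gives
\begin{align*}
\E_v|f_v|^\alpha\leq|\Omega|^\beta\sum_b\E\xi_b^\alpha\leq|\Omega|^\beta B\triangleq K.
\end{align*}
The constant $K$ does not depend on $k$. Let $\mu_w=\E[Lq\mid w]$, which is the average of $|f_v|$ over the neighbors of $w$. Let $s_w=\sum_b\E[\xi_b^2\mid w]\geq\bar h(w)$. By \eqref{sampler}, for large $k$ we have $|\mu_w-1|\leq\gamma$ except for a fraction $\gamma$ of the vertices $w$.

Suppose that $\alpha>2$. Since $h(v)\leq|f_v|^2$, we have $\E_v(h-H)_+\leq KH^{1-\alpha/2}\leq\gamma/2$ for a constant $H$ independent of $k$. Applying \eqref{sampler} to $\min\{h,H\}$ shows that, for large $k$, we have $s_w\geq\zeta(q)-\gamma$ except for a further fraction $\gamma$. Lemma~\ref{lem:rare} at each remaining $w$ gives
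\begin{align*}
(1-4\gamma)(1-\gamma)^\alpha\,\psi\Bigl(\frac{(\zeta(q)-4\gamma)_+}{(1+\gamma)^2}\Bigr)\leq(1+C_\alpha\gamma^{1/\alpha})^\alpha B .
\end{align*}

Suppose that $\alpha=2$. For every $w$, we have $\E[(Lq)^2\mid w]\geq s_w$. For a fraction at least $1-3\gamma$ of them, Lemma~\ref{lem:rare} gives $(1+C_2\sqrt\gamma)^2\E[(Lq)^2\mid w]\geq s_w+1-4\gamma$. Since $\E_ws_w\geq\zeta(q)$,
\begin{align*}
\zeta(q)+(1-3\gamma)(1-4\gamma)\leq(1+C_2\sqrt\gamma)^2B .
\end{align*}
In both cases, $\zeta(q)\leq\psi^{-1}(B)+o(1)$ uniformly over $q\in\mathcal Q$. Therefore
\begin{align}
1+V\leq|\Sigma|\bigl(\psi^{-1}(B)+o(1)\bigr).\label{no}
\end{align}
For $\epsilon>0$, the ratio of the bounds in \eqref{yes} and \eqref{no} tends to $\kappa$. For $\epsilon=0$, it tends to infinity. In that case, the constraint is $Lq=1$ for every $\alpha>1$, so the conclusion holds for all orders.

\emph{5) Making the matrix invertible.}
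Let $\epsilon>0$. Append to $Y$ an independent uniform variable with $|\mathcal X|$ values, and to $X$ an independent uniform variable with $|\mathcal Y|$ values. The $\alpha$-lift of a new posterior $q$ depends only on its marginal on $\mathcal Y$. Also, $\sum_iq_{(y,i)}^2\leq(\sum_iq_{(y,i)})^2$, with equality if the appended index $i$ is disclosed. Hence $1+V$ is multiplied by $|\mathcal X|$ at every budget.

The new leakage matrix $A$ is doubly stochastic of order $N=|\mathcal X||\mathcal Y|$, and its nonzero entries are equal. By Birkhoff's theorem, its support contains that of a permutation matrix $A'$, which can be found by bipartite matching. The columns of $A_t=(1-t)A+tA'$ are permutations of one another, so the source with matrix $A_t$ and uniform $Y$ is homogeneous. Since $\det A_t$ is a nonzero polynomial of degree at most $N$, some $t\in\{2^{-N},\ldots,2^{-2N}\}$ makes $A_t$ invertible. Replacing $A$ by $A_t$ changes each $\|Lq\|_\alpha$ by at most $N2^{-N}$.

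Fix $0<\epsilon_-<\epsilon<\epsilon_+$. For large $k$, the optimum for $A_t$ at budget $\epsilon$ lies between the optima for $A$ at $\epsilon_-$ and $\epsilon_+$. Apply \eqref{yes} at $\epsilon_-$ and \eqref{no} at $\epsilon_+$. By continuity, the gap still exceeds $\Gamma$ when $\epsilon_\pm$ are close to $\epsilon$.
\end{proof}

\subsection{A water-filling formula}
Although $V$ can be hard to approximate closely, the order of magnitude of $1+V$ depends only on the pairs $(p_y,\lambda_y)$. Let $\bar\beta\triangleq\max\{\beta,1\}$ and
\begin{align*}
\Psi\triangleq\max\Bigl\{\sum_y\frac{x_y}{\lambda_y}:\ 0\leq x_y\leq1,\ \sum_yp_y\lambda_yx_y^{\bar\beta}\leq1\Bigr\}.
\end{align*}

\begin{corollary}\label{cor:water}
For every $\alpha>1$ and $\epsilon>0$, there is $c(\alpha,\epsilon)>0$ such that every source satisfies
\begin{align*}
c(\alpha,\epsilon)\Psi\leq1+V\leq e^{2\epsilon}\Psi .
\end{align*}
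Let $V_k$ be the optimum for $k$ i.i.d.\ copies of $(X,Y)$ under the same total budget $\epsilon$, and put $l(Q)=\sum_yQ(y)\log\lambda_y$. Then, maximizing over distributions $Q$ on $\mathcal Y$,
\begin{align}
\lim_{k\to\infty}\frac1k\log(1+V_k)=\max_Q\Bigl\{H(Q)-l(Q)-\frac{1}{\bar\beta}\bigl(l(Q)-D(Q\|P_Y)\bigr)_+\Bigr\}.\label{rate}
\end{align}
\end{corollary}
\begin{proof}
For an optimal mechanism, $x_y=e^{-2\epsilon}\lambda_y\E q_y^2/p_y$ is feasible for $\Psi$, by Proposition~\ref{prop:basic} with $r=q$. This gives the upper bound.

Conversely, let $x$ attain $\Psi$, and let $c\leq\tau_0$. In Lemma~\ref{lem:decoy}, take $\bar q=p$ and
\begin{align*}
(\mu_y,w_y)=(p_y,\,cx_y/\lambda_y)\quad(\alpha\geq2),\qquad
(\mu_y,w_y)=(p_yx_y,\,c/\lambda_y)\quad(\alpha<2).
\end{align*}
In both cases $D\leq c^\beta$, so \eqref{slack} holds for a small $c$ depending only on $\alpha$ and $\epsilon$. Then \eqref{gain} gives $1+V\geq c\Psi/2$.

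For the product source, $\lambda_{y^k}=e^{kl(Q)}$ on the type class $T_Q$. Among vectors supported on $T_Q$, convexity shows that the constant $x=\min\{1,(P_Y^k(T_Q)e^{kl(Q)})^{-1/\bar\beta}\}$ is optimal. The value $\Psi$ lies between the largest of these polynomially many single-class optima and their sum. Since $|T_Q|=e^{kH(Q)+O(\log k)}$ and $P_Y^k(T_Q)=e^{-kD(Q\|P_Y)+O(\log k)}$, we obtain \eqref{rate}.
\end{proof}

\subsection{Numerical examples}
\begin{example}[Size of the threshold]
\normalfont
For $\alpha=3$, we have $\psi(z)=1+3z+z^2$ and $\kappa=2\sqrt B/(\sqrt{5+4B}-3)$. Evaluating the closed forms gives the following values.
\begin{center}
\begin{tabular}{c|ccc}
&$\epsilon=0.02$&$\epsilon=0.1$&$\epsilon=0.5$\\\hline
$\kappa(2,\epsilon)$&25.50&5.52&1.58\\
$\kappa(3,\epsilon)$&50.33&10.34&2.37
\end{tabular}
\end{center}
At $\epsilon=0.02$, a polynomial-time design can guarantee $99\%$ of the optimal utility for any fixed $\alpha<2$. For $\alpha=2$, it can guarantee $3.9\%$, and guaranteeing $4\%$ is NP-hard.
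\end{example}

\begin{example}[Binary symmetric source]
\normalfont
Let $Y$ be a uniform bit, let $X$ differ from $Y$ with probability $1/4$, and take $\alpha=2$. Then $\lambda_y^2=5/4$, and \eqref{rate} gives $V_k=(8/5)^{k+o(k)}$ for every fixed $\epsilon>0$. The quadratic surrogate of \cite{zzss}, evaluated beyond its range of validity, grows as $4^k$, while a binary mechanism has utility at most one.
\end{example}

\section{Conclusion}
We showed that, unless $\mathrm P=\mathrm{NP}$, maximizing $\chi^2$-utility under a fixed positive $\alpha$-lift budget admits an approximation scheme if and only if $\alpha<2$. From order two on, the Poisson constant $\kappa$ is a barrier, even for invertible leakage matrices. It is the exact threshold for homogeneous sources, and for all sources when $\alpha=2$ and $\epsilon\leq0.1$. In the remaining cases, we have located the threshold only within $[\kappa,\kappa+1]$. The exponents in the running time of the list programs are large, and we do not know whether a fully polynomial scheme exists for $\alpha<2$.

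\end{document}
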